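\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of Levin's Theorem on\\ Nonlinear Blind Source Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Nonlinear Blind Source Separation}
\institute{}
\maketitle

\begin{abstract}
Suppose that a multicomponent signal $x(t)$ may be an unknown nonlinear mixture of independent sources. Levin showed that the local statistics of its velocity determine a finite list of mappings, one of which separates the sources if anything does. This paper gives a shorter proof, valid for sources of any dimensions. Let $P$ be the matrix that extracts one source's contribution from the whitened velocity, and let $D$ be the diagonal matrix of fourth-order correlations. Independence makes both $P$ and $PD$ symmetric. Therefore, if the entries of $D$ are distinct, $P$ is a diagonal matrix of zeros and ones, and its diagonal selects the separating mapping. The argument needs no transformation law or uniqueness property for the local vectors, no construction within the subsystems, and no division into cases.
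\end{abstract}

\section{Introduction}

Sensors often respond to several unrelated processes at once, and they may combine them nonlinearly. Can the processes be recovered from the sensor outputs alone? This is the problem of nonlinear blind source separation (BSS). If only the source \emph{states} are required to be independent, it has far too many solutions \cite{HP}. For that reason, Levin \cite{L08,L10,L17} requires independence of states and velocities together.

Let $x(t)$ have $N\ge2$ components, and let $\rho(x,\dot x)$ be the probability density function (PDF) of its state and velocity. The state space $\Omega\subseteq\mathbb R^N$ is the set on which $\int\rho\,d\dot x>0$. It is taken to be open and connected, since the method explores it along paths from one point. A $C^1$ diffeomorphism $s=f(x)$ of $\Omega$ onto an open subset of $\mathbb R^N$, with Jacobian matrix $J(x)$, produces the PDF
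\begin{equation}\label{change}
\rho_S\bigl(f(x),J\dot x\bigr)=\rho(x,\dot x)/(\det J)^2 ,
\end{equation}
which is zero for $s\notin f(\Omega)$. We call $f$ an \emph{unmixing function} if the components of $s$ can be divided into two or more subsystem variables $s_{(a)}=f_a(x)$, of dimensions $N_a\ge1$, such that
\begin{equation}\label{factor}
\rho_S(s,\dot s)=\prod_a\rho_a(s_{(a)},\dot s_{(a)})
\qquad\text{for all }(s,\dot s).
\end{equation}
The data are \emph{separable} if such an $f$ exists. Because factors can be merged, it suffices to test for two subsystems.

The method of \cite{L17} computes a matrix $M(x)$ from local velocity correlations and follows the columns of $M^{-1}$ to build finitely many candidate mappings. The main theorem of that paper says that, for separable data, one of the candidates is an unmixing function. The proof given here differs from the original one in three ways:
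\begin{enumerate}
\item In \cite{L17}, and likewise in \cite{L16}, an $M$ matrix is constructed for each subsystem, and these are assembled into a block-diagonal trial matrix. Its defining equations are then verified for three different arrangements of indices. Here there is no trial matrix, and only one fourth-order average is evaluated.
\item To relate the trial matrix to the measurements, the original proof needs the uniqueness of $M$ and its transformation law under changes of coordinates. Neither is used here. We work only with the $M$ computed from the measurements.
\item The original proof assumes that certain eigenvalues are distinct. Here they need only be distinct on a dense set, provided that $M$ is continuous.
\end{enumerate}

Several ingredients come from earlier work. At a fixed point $x$, the matrix $M$ is that of Cardoso's fourth-order blind identification (FOBI) \cite{C89}. The cancellation in (\ref{fourth}) below is the first of the three cases in \cite{L17}, and it is known in statistics as the block independence property of the fourth-moment matrix (see \cite{RN}). The closest linear treatment is that of Virta et al.\ \cite[Lemma 4.1, Theorem 4.2, Lemma 4.3]{V}, who reduce to unitary mixing, establish the equivariance and block form of the FOBI operator, and then analyze its eigenvectors. The description of sources by projectors appears in \cite{C98}. In \cite{L08}, such projectors are constrained by commutation with a curvature tensor. The final passage from vectors to level sets follows the idea in \cite{L17}. The contribution of this paper is to obtain the theorem directly from two identities for one projector. None of these earlier results is assumed.

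Section \ref{method} states the procedure and proves the theorem. Section \ref{example} works out an example, and the last section comments on the proof.

\section{Method}\label{method}

Subsection \ref{two} treats two subsystems of arbitrary dimensions and contains the entire proof. Subsection \ref{many} applies the result to any number of subsystems.

\subsection{Systems having two subsystems}\label{two}

The five steps below are those of \cite{L17}, written in matrix notation.

\medskip\noindent
\textit{1. Local velocity correlations are used to define $N$ vectors at each point.}\\
Let $\av{\cdot}$ be the average over the local velocity distribution at $x$, whose density is proportional to $\rho(x,\cdot)$. This distribution is assumed to have finite fourth moments and a positive definite covariance matrix $C(x)$. Choose $M(x)$ so that $w=M(\dot x-\av{\dot x})$ satisfies
\begin{equation}\label{M}
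\av{ww\T}=I,\qquad \av{|w|^2ww\T}=D=\operatorname{diag}(d_1,\dots,d_N).
\end{equation}
This is achieved by $M=OC^{-1/2}$, where the orthogonal matrix $O$ diagonalizes the second average. The \emph{local vectors} $V_{(1)},\dots,V_{(N)}$ are the columns of $M^{-1}$. We assume the following.
\begin{quote}
(H) Near each point, $M$ can be made continuous by changing the signs of its rows, and the $d_i$ are distinct on a dense subset of $\Omega$.
\end{quote}
This includes the setting of \cite{L17}, where the correlations are continuous and the $d_i$ are distinct: number the $d_i$ in increasing order, and recall that unit eigenvectors of simple eigenvalues vary continuously up to sign.

\medskip\noindent
\textit{2. A candidate mapping is built for each division of the vectors into two groups.}\\
Fix $x_0\in\Omega$, and divide $\{1,\dots,N\}$ into nonempty groups $G_1$ and $G_2$. Let $L_a(x')$ be the set of points that can be reached from $x'$ along piecewise $C^1$ paths in $\Omega$ whose velocity lies in the span of the $V_{(i)}$ with $i\in G_a$. Parameterize $L_a(x_0)$ by any one-to-one $C^1$ immersion $X_a(\sigma)$, defined on an open subset of $\mathbb R^{|G_a|}$.\footnote{One choice suggested in \cite{L17} is a solution of $\partial X_a/\partial\sigma_i=V_{(i)}(X_a)$ for $i\in G_a$. These equations are overdetermined when $|G_a|>1$. The theorem covers every parameterization, including this one whenever it exists.} Define $u=(u_{(1)},u_{(2)})$ by
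\begin{equation}\label{u}
u_{(1)}=\sigma\ \text{ on }L_2(X_1(\sigma)),\qquad
u_{(2)}=\sigma\ \text{ on }L_1(X_2(\sigma)).
\end{equation}
The grouping is discarded if the parameterizations do not exist or if (\ref{u}) does not define a diffeomorphism on $\Omega$. At most $2^{N-1}-1$ candidates remain.

\medskip\noindent
\textit{3. Each candidate is applied to the measurements, giving $u[x(t)]$.}

\medskip\noindent
\textit{4. The PDF of $(u,\dot u)$ is tested for the factorization (\ref{factor}).}

\medskip\noindent
\textit{5. The data are declared separable exactly when some candidate passes.}\\
A candidate that passes is an unmixing function by definition. The content of the theorem is that no separation can be missed.

\begin{theorem}[Levin \cite{L17}]\label{main}
Assume (H), and let $f=(f_1,f_2)$ be an unmixing function. Then there is a grouping, with $|G_a|=N_a$, for which:
\begin{enumerate}
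\item[(a)] at every point, the vectors of group $a$ span the directions along which only $s_{(a)}$ varies;
\item[(b)] step 2 succeeds for every $x_0$, and every choice of parameterizations gives $u_{(a)}=h_a\circ f_a$, where $h_1$ and $h_2$ are diffeomorphisms;
\item[(c)] $u$ is an unmixing function.
\end{enumerate}
Consequently, the data are separable if and only if some candidate passes step 4.
\end{theorem}

The only computation with moments is the following one.

\begin{lemma}\label{key}
Let $w$ be a random vector of mean zero that satisfies (\ref{M}) with distinct $d_i$. If $P$ is a matrix such that $Pw$ and $w-Pw$ are independent, then $P$ is diagonal, with entries $0$ and $1$.
\end{lemma}

\begin{proof}
Put $Q=I-P$, $y=Pw$, and $z=Qw$. Since $y$ and $z$ are independent and have mean zero,
\begin{equation}\label{second}
PQ\T=\av{yz\T}=0 .
\end{equation}
Thus $P=PP\T$ is symmetric and $P^2=P$. So $P$ is an orthogonal projector, $|w|^2=|y|^2+|z|^2$, and
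\begin{equation}\label{fourth}
PDQ\T=\av{|w|^2yz\T}=\av{|y|^2y}\av{z}\T+\av{y}\av{|z|^2z}\T=0 .
\end{equation}
Thus $PD=PDP\T$ is also symmetric, which gives $P_{kl}d_l=P_{lk}d_k=P_{kl}d_k$. Hence $P_{kl}=0$ for $k\ne l$, and $P^2=P$ makes each $P_{kk}$ equal to $0$ or $1$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{main}]
(a) Let $E$ be the matrix that keeps the first $N_1$ components of a vector and sets the others to zero. At each $x$, put
\[
A=JM^{-1},\qquad P=A^{-1}EA .
\]
Then $Aw=\dot s-\av{\dot s}$, so $Pw$ is a function of $\dot s_{(1)}$ and $w-Pw$ is a function of $\dot s_{(2)}$. By (\ref{factor}), these are independent in the local distribution at $x$. The lemma shows that $P(x)$ is a diagonal matrix of zeros and ones on a dense set. By (H), $P(x)$ is continuous apart from the signs of its off-diagonal entries. Since $\Omega$ is connected, $P$ is therefore one constant diagonal matrix.

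Let $G_1$ and $G_2$ list the positions of its ones and zeros. Then $|G_1|=\operatorname{rank}E=N_1$. For a vector $v=\sum_ic_iV_{(i)}$ we have $Jv=Ac$, so
\[
df_1(v)=0\iff EAc=0\iff Pc=0\iff c_i=0\text{ for all }i\in G_1 .
\]
Replacing $E$ and $P$ by $I-E$ and $I-P$ gives the same statement for $f_2$ and $G_2$.

(b) Integrating (\ref{factor}) over velocities shows that $f(\Omega)=S_1\times S_2$, where $S_a$ is the set on which $\int\rho_a\,d\dot s_{(a)}>0$. Each $S_a$ is open and connected, being a projection of $f(\Omega)$, so any two of its points are joined by a polygonal path. By (a), a path follows the vectors of one group exactly when the other subsystem's variable is constant along it. Hence
\begin{equation}\label{level}
L_1(x')=\{x:f_2(x)=f_2(x')\},\qquad L_2(x')=\{x:f_1(x)=f_1(x')\}.
\end{equation}
In particular, $L_1(x_0)$ has a parameterization, namely $f^{-1}(\,\cdot\,,f_2(x_0))$. For any parameterization $X_1$, the map $f_2\circ X_1$ is constant. So $f_1\circ X_1$ is a one-to-one immersion onto $S_1$, and it is a diffeomorphism by the inverse function theorem. Call its inverse $h_1$. By (\ref{level}), $x$ lies in $L_2(X_1(\sigma))$ if and only if $\sigma=h_1(f_1(x))$. That is, $u_{(1)}=h_1\circ f_1$. The same argument gives $u_{(2)}=h_2\circ f_2$.

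(c) By (\ref{change}) and (\ref{factor}), the PDF of $(u,\dot u)$, for $u\in h_1(S_1)\times h_2(S_2)$, is
\begin{equation}\label{rhoU}
\prod_a\rho_a(s_{(a)},\dot s_{(a)})\big/\bigl(\det h_a'(s_{(a)})\bigr)^2 ,
\end{equation}
and factor $a$ depends only on $(u_{(a)},\dot u_{(a)})$. \qed
\end{proof}

When $N=2$, there is a single grouping, and each $h_a$ is a monotonic function on an interval. This is the two-dimensional case of \cite{L17}.

\subsection{Systems having any number of subsystems}\label{many}

Suppose that (\ref{factor}) has $r$ factors. Apply Theorem \ref{main} with $s_{(a)}$ as the first subsystem and all the others as the second. This gives a group $G_a$ of size $N_a$, for which step 2 produces $h_a\circ f_a$. The groups are disjoint by part (a), so they partition the local vectors. By (\ref{rhoU}), now with $r$ factors, $(h_1\circ f_1,\dots,h_r\circ f_r)$ is an unmixing function. Thus every subsystem already occurs among the functions built in step 2.

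One may instead split the subsystems recursively, as proposed in \cite{L17}. If the $d_i$ are everywhere distinct, each subsystem inherits (H). To see this, return to two subsystems and let $y=(w_i)_{i\in G_1}$. Since $EA=AP$, the centered velocity of subsystem 1 is $y$ multiplied by an invertible block of $A$. Also, $\av{yy\T}=I$, and independence gives $\av{|y|^2yy\T}=\operatorname{diag}(d_i-N_2)_{i\in G_1}$. With $s_{(2)}$ held fixed, the inverse of that block is therefore an $M$ matrix for subsystem 1 that satisfies (H).

\section{Example}\label{example}

This section carries out the procedure in closed form and shows the role of (H). Take two independent one-dimensional sources, each with state space $\mathbb R$. Let the local velocity of source $a$ have mean $0$, variance $1$, and fourth moment $\kappa_a(s_a)$. Mix the sources by
\[
x_1=e^{s_1}\cosh s_2,\qquad x_2=e^{s_1}\sinh s_2 ,
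\]
so that $\Omega=\{x_1>|x_2|\}$ and $\dot x=\dot s_1\,(x_1,x_2)+\dot s_2\,(x_2,x_1)$. Then (\ref{M}) holds with
\[
V_{(1)}=(x_1,x_2),\quad V_{(2)}=(x_2,x_1),\quad w=\dot s,\quad
D=\operatorname{diag}(\kappa_1+1,\kappa_2+1).
\]
The sets $L_1$ are rays, and the sets $L_2$ are branches of hyperbolas. With $x_0=(1,0)$, take $X_1(\sigma)=(\sigma,0)$ for $\sigma>0$ and $X_2(\sigma)=(\sqrt{1+\sigma^2},\sigma)$. Equation (\ref{u}) gives
\[
u_{(1)}=\sqrt{x_1^2-x_2^2}=e^{s_1},\qquad u_{(2)}=x_2/u_{(1)}=\sinh s_2 .
\]

If $\kappa_a=4+\tanh s_a$, then $d_1=d_2$ along the curve $s_1=s_2$. Nevertheless (H) holds, and the theorem shows that every continuous choice of $M$ recovers the sources.

On the other hand, suppose that $\kappa_1=\kappa_2=\kappa\ne3$ is constant. Then the vectors $(V_{(1)}\pm V_{(2)})/\sqrt2$ also satisfy (\ref{M}), with $w_\pm=(\dot s_1\pm\dot s_2)/\sqrt2$. They lead to a candidate whose components are functions of $s_1+s_2$ and $s_1-s_2$. It fails step 4, because $\av{w_+^2w_-^2}=(\kappa-1)/2\ne1$, even though the data are separable. So the condition on the $d_i$ cannot simply be dropped.

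\section{Conclusion}

The theorem of \cite{L17} rests on one fact: in the basis of local vectors, the projector onto a subsystem's velocity is a constant diagonal matrix. The second-order correlations make it symmetric, the fourth-order correlations make it diagonal, and continuity makes it constant.

A few remarks follow from the proof.
\begin{enumerate}
\item The local vectors are never differentiated. No integrability condition has to be checked, because (\ref{level}) identifies the required surfaces as level sets.

\item Local independence was used only on a dense set. Suppose that $f(\Omega)$ is a product and that the $d_i$ are distinct on an open dense set. Then it is enough for (\ref{factor}) to hold almost everywhere, since Fubini's theorem gives local independence at almost every $x$. The factorization in (c) then holds almost everywhere.

\item It is remarked in \cite{L17} that the vectors lose their alignment if the fourth-order matrix is replaced by $K=\av{|w|^4ww\T}$. The lemma's proof shows why, and it suggests a correction. Assume finite sixth moments, and put $\gamma=\av{|w|^2w}$. Only the cross term of $(|y|^2+|z|^2)^2$ survives in the analogue of (\ref{fourth}), so
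\[
PKQ\T=2\av{|y|^2y}\av{|z|^2z}\T=2P\gamma\gamma\T Q\T .
\]
Hence the theorem holds, with the same proof, if $K-2\gamma\gamma\T$ takes the place of $\av{|w|^2ww\T}$ in (\ref{M}).

\item Like the original theorem, this one concerns exact distributions. It does not bound the errors caused by estimating them from a finite time series.
\end{enumerate}

\end{document}
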